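# A short proof of near-best interpolation by sigmoidal neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Cao, Lin and Xu asserts that a sigmoidal network with an explicit number $L$ of hidden neurons can interpolate a continuous function at given nodes, with uniform error at most five times the best possible. Their proof treats the networks with $L$ neurons as a linear space. We show that the assertion is false as printed, that is, with free hidden parameters. One short construction then proves two corrected forms. With a fixed hidden layer, the assertion holds with the original hypotheses, neuron count and constant. With free hidden parameters and positive best error, it holds after adding a number of neurons proportional to the number of nodes, and this order is optimal. The construction uses neither duality nor a Jackson inequality.

**Keywords:** Neural networks; Interpolation; Near-best approximation

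## 1. Introduction

Much of the theory of feed-forward networks concerns how well they approximate functions and how well they fit data. In one variable, a single hidden layer feed-forward network (SLFN) with $m$ neurons is a function

$$N(x)=\sum_{k=1}^{m}c_k\,\sigma(w_kx+\theta_k),\qquad c_k,w_k,\theta_k\in\mathbb R. \tag{1}$$

The activation $\sigma$ is called sigmoidal if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

Density theorems for these networks go back to Cybenko [4] and Funahashi [5], and Chen [3] obtained a Jackson inequality for every bounded sigmoidal activation. Exact interpolation is treated by Sontag [12], Pinkus [11], and Llanas and Sainz [7].

Cao, Lin and Xu [2] asked whether one network can both interpolate and be a near-best approximant. Their argument, the only one we know for their theorem, has three parts. It quotes a duality lemma from Narcowich and Ward [9] (see also [8]), it quotes Chen's inequality, and it constructs bump functions that norm combinations of point evaluations. The duality lemma, however, concerns linear subspaces, and the networks (1) with a given $m$ are not in general closed under addition.

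This gap cannot be filled: **the theorem as printed is false** (Proposition 1 below). One must fix the hidden layer, which makes the class linear, or allow more neurons. We prove both corrected statements at once. The idea is to join the data by a staircase with small steps and to replace each step by a steep sigmoid.

The ingredients have precedents. Steep sigmoids replace steps in [3], and they are used to solve interpolation systems in [7,12]. Cutting a rise into equal small steps is a familiar device; see, for example, [1, Lemma A.1]. Correcting an approximant by an interpolant of its residual goes back to Walsh [13]. Our first counterexample is an instance of the known non-closedness of network classes [6,10]. What we add is that these devices give an interpolation operator of norm at most $7/2$, for every bounded sigmoidal activation and every set of nodes, using an optimal order of neurons.

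Section 2 contains the statements and Section 3 the conclusions. All proofs are in Appendix A.

## 2. Main results

Let $X=\{x_0<x_1<\dots<x_n\}\subset[0,1]$ with $n\ge1$, and let $q_X=\frac12\min_j(x_j-x_{j-1})$. For a bounded function $g$ on $[0,1]$ put

$$\|g\|=\sup_{[0,1]}|g|,\qquad \|g\|_X=\max_X|g|,\qquad \operatorname{dist}(g,V)=\inf_{v\in V}\|g-v\|.$$

Let $\sigma$ be bounded and sigmoidal, so that $\|\sigma\|:=\sup_{\mathbb R}|\sigma|\ge1$. It need not be continuous or monotone. Write $\Phi_{\sigma,m}$ for the set of networks (1), and $E_{\sigma,m}(f)=\operatorname{dist}(f,\Phi_{\sigma,m})$. We say that $N$ *interpolates* $f$ if $N=f$ on $X$.

Theorem 1 of [2] asserts that every $f\in C[0,1]$ is interpolated by some $N\in\Phi_{\sigma,L}$ with

$$\|f-N\|\le5E_{\sigma,L}(f),\qquad L=\left\lceil\frac{6(1+\|\sigma\|)}{q_X}\right\rceil. \tag{2}$$

To fix a hidden layer, let $H$ be the indicator function of $[0,\infty)$ and put $t_k=k/L$. Since $\sigma$ is sigmoidal, we can choose $w>0$ so large that

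$$|\sigma(wt)-H(t)|\le\frac1{9L}\qquad\text{whenever } |t|\ge\frac1{2L}. \tag{3}$$

Define

$$V_L=\operatorname{span}\{1,\ \sigma(w(x-t_1)),\ \dots,\ \sigma(w(x-t_{L-1}))\}.$$

A constant is a single neuron with zero input weight, so $V_L\subset\Phi_{\sigma,L}$. This space is chosen from $\sigma$ and $L$ alone. Our main result is the following.

**Theorem 1.** *Let $\sigma$ be bounded and sigmoidal, let $L$ be as in (2), and put $d=n\lceil1+\|\sigma\|\rceil+1$. Then $d\le L/6$, and the following hold for every $f\in C[0,1]$.*

*(a) Fixed hidden layer. Some $N\in V_L\subset\Phi_{\sigma,L}$ interpolates $f$ and satisfies*

$$\|f-N\|\le\tfrac92\operatorname{dist}(f,V_L).$$

*(b) Free hidden layer. If $m\ge1$ and $E_{\sigma,m}(f)>0$, some $N\in\Phi_{\sigma,m+d}$ interpolates $f$ and satisfies*

$$\|f-N\|\le5E_{\sigma,m}(f).$$

*If $E_{\sigma,m}(f)=0$, then $\Phi_{\sigma,m+d}$ contains interpolants of $f$ with arbitrarily small error.*

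In (b), the choice $m=L$ keeps the error bound of (2) and uses at most $7L/6$ neurons. The choice $m=L-d$ keeps the neuron count of (2) and compares with networks of at least $5L/6$ neurons.

Let $\omega(f,t)=\sup\{|f(x)-f(y)|:x,y\in[0,1],\ |x-y|\le t\}$. The rate deduced from (2) in [2, Corollary 1] is true exactly as stated there.

**Corollary 1.** *Under the hypotheses of Theorem 1, some $N\in\Phi_{\sigma,L}$ interpolates $f$ and satisfies*

$$\|f-N\|\le5(1+\|\sigma\|)\,\omega(f,1/L).$$

The Lipschitz estimate in [2, Corollary 2] is a special case.

The next result shows that neither the positivity condition nor the extra neurons can be removed from Theorem 1(b).

**Proposition 1.** *(i) Let $\sigma(t)=1/(1+e^{-t})$ and $f(x)=x$. Then $E_{\sigma,m}(f)=0$ for all $m\ge2$, but no network equals $f$ on $[0,1]$. Hence (2) fails for every $X$.*

*(ii) Let $\sigma(t)=\min\{1,\max\{0,t\}\}$, $m\ge1$, $n\ge2$ and $x_j=j/(2n)$. For every $0<\varepsilon\le1/20$ there is $f\in C[0,1]$ with $E_{\sigma,m}(f)=\varepsilon$ such that every interpolating network with fewer than $m+(n-1)/2$ neurons has error greater than $1/20$.*

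For $n=2$ in (ii) we have $L=96$. Taking $m=96$ shows that (2) stays false if $5$ is replaced by any other constant, even when the best error is positive and attained.

Finally, the argument of [2] is valid for linear spaces that satisfy a Jackson inequality, whatever the activation. This general form also has a proof of a few lines, with better constants. It is not needed for Theorem 1.

**Theorem 2.** *Let $V$ be a finite-dimensional space of bounded functions on $[0,1]$. Suppose that, for some $A>0$ and some $L>3A/q_X$,*

$$\operatorname{dist}(p,V)\le A\,\omega(p,1/L)\qquad\text{for all }p\in C[0,1].$$

*Then every $f\in C[0,1]$ is interpolated by some $N\in V$ with $\|f-N\|\le3\operatorname{dist}(f,V)$.*

The corresponding condition and constant in [2] are $L\ge6A/q_X$ and $5$.

## 3. Conclusions

Near-best interpolation by sigmoidal networks follows from one staircase construction. Besides the triangle inequality, the proof uses two facts: an injective linear map of $\mathbb R^{n+1}$ into itself is onto, and nearest points exist in finite-dimensional spaces. Any approximant is turned into an interpolant by solving one linear system of order $n+1$.

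With the hidden layer fixed, the neuron count and the constant of [2] are valid. With the hidden layer free, interpolation costs additional neurons. For a given activation, $O(n)$ of them suffice however closely the nodes are spaced, and for the ramp activation $(n-1)/2$ may be necessary.

## Appendix A

Theorem 1 is a direct consequence of the following lemma.

**Lemma 1.** *Under the hypotheses of Theorem 1, there is a subspace $U\subset V_L$, spanned by $d$ neurons, such that any prescribed values on $X$ are taken by some $u\in U$ with $\|u\|\le\frac72\|u\|_X$.*

**Proof.** Put $K=\lceil1+\|\sigma\|\rceil\ge2$. Each gap $[x_{j-1},x_j]$ has length at least $2q_X\ge12(1+\|\sigma\|)/L\ge(K+1)/L$. It therefore contains a set $G_j$ of $K$ grid points $t_k$, all at distance at least $1/(2L)$ from its ends. For $a=(a_0,\dots,a_n)$ write $|a|=\max_j|a_j|$ and define

$$u_a(x)=a_0+\sum_{j=1}^n\frac{a_j-a_{j-1}}{K}\sum_{t\in G_j}\sigma(w(x-t)). \tag{4}$$

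Let $U$ be the span of the $nK+1=d$ neurons in (4).

Replacing $\sigma$ by $H$ in (4) gives a staircase $s_a$ that passes from $a_{j-1}$ to $a_j$ in $K$ equal steps. Thus $s_a(x_j)=a_j$ and $\|s_a\|=|a|$, and each step has height at most $2|a|/K\le|a|$.

Now compare $u_a(x)$ with $s_a(x)$ term by term. There are fewer than $L$ steps, so by (3) those with $|x-t|\ge1/(2L)$ contribute at most $|a|/9$ in total. At most one step remains, and it contributes at most $(1+\|\sigma\|)\cdot2|a|/K\le2|a|$. If $x\in X$, no step remains. Hence

$$\|u_a\|\le\tfrac{28}{9}|a|,\qquad \|u_a\|_X\ge\tfrac89|a|.$$

By the second inequality, the linear map $a\mapsto(u_a(x_j))_{j=0}^n$ of $\mathbb R^{n+1}$ into itself is injective, hence onto. The two inequalities together give $\|u_a\|\le\frac72\|u_a\|_X$. ∎

**Proof of Theorem 1.** Since $2nq_X\le1$ and $\|\sigma\|\ge1$,

$$d\le n(3+\|\sigma\|)\le2n(1+\|\sigma\|)\le L/6.$$

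Given a network $g$, take $u$ from Lemma 1 with $u=f-g$ on $X$. Then $N=g+u$ interpolates $f$, and

$$\|f-N\|\le\|f-g\|+\|u\|\le\tfrac92\|f-g\|. \tag{5}$$

For (a), let $g$ be a nearest point to $f$ in $V_L$. For (b), take $g\in\Phi_{\sigma,m}$ with $\|f-g\|\le\frac{10}9E_{\sigma,m}(f)$, or with arbitrarily small error if $E_{\sigma,m}(f)=0$. ∎

The main theorem is now proved. It remains to verify the supplementary statements.

**Proof of Corollary 1.** We use a construction of the kind in [3]. Put $\omega=\omega(f,1/L)$ and $z_k=(k+\frac12)/L$, and define

$$g(x)=f(z_0)+\sum_{k=1}^{L-1}c_k\,\sigma(w(x-t_k)),\qquad c_k=f(z_k)-f(z_{k-1}).$$

Then $g\in V_L$ and $|c_k|\le\omega$. Fix $x\in[0,1]$, and replace $\sigma$ by $H$ in every term with $|x-t_k|\ge1/(2L)$. By (3), this changes $g(x)$ by at most $\omega/9$.

If all terms were replaced, the result is $f(z_k)$ for some $k$ with $|x-z_k|\le1/(2L)$. Otherwise $z_{k-1}<x<z_k$ for one $k$, and the result is $f(z_{k-1})+c_k\sigma(w(x-t_k))$. In both cases the result is within $(1+\|\sigma\|)\omega$ of $f(x)$. Therefore $\|f-g\|\le\frac{10}9(1+\|\sigma\|)\omega$, and (5) gives the required $N\in V_L$. ∎

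**Proof of Proposition 1.** (i) As $h\to0$, the two-neuron networks

$$\frac2h\bigl(\sigma(hx)-\sigma(-hx)\bigr)=\frac2h\tanh\frac{hx}2$$

converge to $x$ uniformly on $[0,1]$. On the other hand, every logistic network is bounded and real analytic on $\mathbb R$. If it were equal to $x$ on $[0,1]$, it would equal $x$ on $\mathbb R$, contradicting boundedness. Since $L\ge2$, inequality (2) demands such a network, and so it fails.

(ii) A ramp network with $M$ neurons is continuous and piecewise linear, with at most $2M$ corners. Put $h=1/(4m+2)$ and $y_i=\frac12+ih$ for $1\le i\le2m$, and define

$$g(x)=\sum_{k=1}^m\sigma\!\left(\frac{x-y_{2k-1}}h\right),\qquad f(x)=g(x)+\varepsilon\cos(2\pi nx).$$

Then $g\in\Phi_{\sigma,m}$ and $\|f-g\|=\varepsilon$. Since $g$ vanishes on $[0,\frac12]$, we have $f(x_j)=(-1)^j\varepsilon$.

Suppose that $N\in\Phi_{\sigma,M}$ satisfies

$$\|f-N\|\le\tfrac1{20},\qquad(-1)^jN(x_j)>0\quad(0\le j\le n). \tag{6}$$

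Each second difference $g(y_i-\frac h2)-2g(y_i)+g(y_i+\frac h2)$ equals $\pm\frac12$. Since $\|g-N\|\le\frac1{10}$, the same second difference of $N$ is nonzero. So $N$ has a corner in each of the $2m$ disjoint intervals $(y_i-\frac h2,y_i+\frac h2)\subset(\frac12,1)$.

The increments of $N$ over the $n$ gaps of $X$ alternate in sign, which forces at least $n-1$ further corners in $(0,\frac12)$. Hence $M\ge m+(n-1)/2$.

Every interpolant with error at most $1/20$ satisfies (6), which proves the lower bound on its size. Every network with error less than $\varepsilon$ also satisfies (6), and so has more than $m$ neurons. Thus $E_{\sigma,m}(f)=\varepsilon$. ∎

**Proof of Theorem 2.** We use an exact penalty, a standard device in optimization [14]. The function

$$J(v)=\|f-v\|+2\|f-v\|_X$$

is continuous on $V$ and tends to infinity with $\|v\|$, so it has a minimizer $N$. Put $\rho=\|f-N\|_X$ and $\delta=A/(q_XL)<\frac13$.

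Let $p$ be the broken line with knots $X$ that equals $f-N$ on $X$, extended by constants outside $[x_0,x_n]$. Then $\|p\|=\rho$, and the slopes of $p$ are at most $\rho/q_X$ in absolute value. By hypothesis, a nearest point $u\in V$ to $p$ satisfies $\|p-u\|\le\delta\rho$. Consequently

$$J(N+u)\le\|f-N\|+(1+\delta)\rho+2\delta\rho=J(N)-(1-3\delta)\rho.$$

Minimality forces $\rho=0$, so $N$ interpolates $f$. Finally, $\|f-N\|=J(N)\le J(v)\le3\|f-v\|$ for every $v\in V$. ∎
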